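# Sharp rates for variational predictive resampling in non-conjugate models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational predictive resampling (VPR) draws approximate posterior samples by completing the data with simulations from mean-field variational predictives. Battaglia et al. (2026) proved that its Kullback–Leibler divergence (KLD) to the Bayesian posterior is $O(n^{-2})$ in the Gaussian location model, and left non-conjugate models open. We determine the leading error for a class of log-concave models. For canonical models, including logistic and multinomial regression, $n^2$ times the KLD converges to an explicit constant. For non-canonical models, an explicit term of order $n^{-1}$ appears, so the Gaussian rate does not extend in general. Among the binary links in our class, only the logit avoids this term for every design. Finally, for logistic regression with $d$ coefficients and a well-conditioned design, we bound the squared Hellinger error by $Cd^3/n^2$ and show that the factor $d^3$ cannot be reduced.

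## 1 Introduction

Mean-field variational inference (MF-VI) is inexpensive, but it discards posterior dependence. Battaglia et al. [1] proposed to restore that dependence by using the variational fit only for prediction. Their method, VPR, simulates a future observation, refits, and repeats. It returns the parameter determined by the completed data.

Their accuracy guarantee [1, Theorem 3.5] states that, in the Gaussian location model, the KLD between the VPR law and the posterior is $O(n^{-2})$. The proof uses closed forms for both laws. They ask what happens without conjugacy, and how accurate the predictives must then be.

Adding up the one-step KLDs cannot give their rate. After $k$ observations the two predictives differ by order $k^{-2}$ in KLD, which sums to order $n^{-1}$. We instead isolate the part of each predictive error that carries information about the parameter. This leads to three results.

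1. In canonical models, the KLD equals $(c+o(1))n^{-2}$ for an explicit $c$ (Theorem 3.4). The theorem of [1] is a special case.
2. In general, the error has an explicit term of order $n^{-1}$ (Theorem 3.5). This term is positive even in probit regression with two groups.
3. In logistic regression, the squared Hellinger error is at most $Cd^3/n^2$ in finite samples (Theorem 3.6), and this order is attained (Proposition 4.1).

Section 2 fixes notation. Section 3 states the theorems and compares them with earlier work. Section 4 evaluates them in examples, and Section 5 discusses their limits. Proofs are in Appendix A.

## 2 Background

### 2.1 Bayesian inference

An observation is a pair $z=(x,y)$, with $x$ constant if there are no covariates. The likelihood $p_\theta(z)=p(y\mid x,\theta)=e^{\ell(\theta;z)}$ is a density in $y$ with respect to a measure $\nu$. The prior on $\theta\in\mathbb R^d$ is $\mathcal N(0,\Omega^{-1})$. Given $z_{1:k}$, the posterior is
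$$\pi_k\propto e^{-V_k},\qquad V_k(\theta)=\tfrac12\theta^\top\Omega\theta-\sum_{i\le k}\ell(\theta;z_i).$$
Its mode, mean and covariance are $\hat\theta_k$, $\mu_k$ and $\Sigma_k$. Its predictive is $p_k=\int p_\theta\,\pi_k(d\theta)$.

### 2.2 Variational inference

The MF-VI fit $q_k=\mathcal N(m_k,S_k)$ minimises $\mathrm{KL}[q\,\|\,\pi_k]$ over Gaussians with diagonal covariance. Its predictive is $\tilde p_k=\int p_\theta\,q_k(d\theta)$. In our models the objective is strictly convex and coercive in the means and standard deviations, so $q_k$ exists and is unique.

We also use the Hellinger distance, $H^2(\Pi,\Pi')=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2$, which satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

### 2.3 Predictive resampling

The observed data $z_{1:n}$ are held fixed. Let $G_k$ be the empirical law of $x_{1:k}$. For $k\ge n$, VPR draws
$$x_{k+1}\sim\bar G_k,\qquad y_{k+1}\sim\tilde p_k(\cdot\mid x_{k+1}).$$
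We allow both covariate schemes named in [1]: the bootstrap, $\bar G_k=G_n$, and the Bayesian bootstrap, $\bar G_k=G_k$. The output is
$$\theta_\infty=\arg\max_t\ \lim_{k\to\infty}\frac1k\sum_{i\le k}\{\ell(t;z_i)-\ell(0;z_i)\},$$
and $\Pi_\infty$ is its law. If the limit or a unique maximiser fails to exist, we assign $\theta_\infty$ a value outside $\mathbb R^d$. Our error bounds therefore account for any failure of existence.

## 3 Accuracy of variational predictive resampling

### 3.1 From predictive error to posterior error

Let $Q$ be the law of the VPR path and let $\mathcal F_k=\sigma(z_{1:k})$. Let $P$ be the joint law in which $\theta\sim\pi_n$, the covariates follow the same scheme, and $y_{k+1}\sim p(\cdot\mid x_{k+1},\theta)$. With $\nu_k=\bar G_k\otimes\nu$, define
$$h_k=\frac{\tilde p_k}{p_k}-1,\qquad g_k(\theta)=\int h_k\,p_\theta\,d\nu_k .$$
For a stopping time $\tau\ge n$, write $\mathbf 1_k=\mathbf 1\{k<\tau\}$. Let $\Pi^\circ$ be the output law when $\tilde p_k$ is used for $k<\tau$ and $p_k$ afterwards. The following lemma holds for any positive predictive densities $\tilde p_k$.

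**Lemma 3.1.** *Suppose that $\theta_\infty=\theta$ $P$-almost surely, and that $\mathbf 1_k\int h_k^2p_k\,d\nu_k\le c_k$ for summable constants $c_k$. Then $L_k=\prod_{j=n}^{k-1}\{1+\mathbf 1_jh_j(z_{j+1})\}$ converges in $L^2(P)$ to a limit $L$, and*
$$r^\circ(\theta):=\frac{d\Pi^\circ}{d\pi_n}(\theta)=1+\sum_{k\ge n}\mathbb E_P[L_k\mathbf 1_kg_k(\theta)\mid\theta],\tag{1}$$
$$H(\Pi^\circ,\pi_n)\le\sum_{k\ge n}\big(\mathbb E_Q[\mathbf 1_k\operatorname{Var}_{\pi_k}g_k]\big)^{1/2}.\tag{2}$$
*Moreover, $H^2(\Pi_\infty,\Pi^\circ)\le2\,\mathrm{TV}(\Pi_\infty,\Pi^\circ)\le2Q(\tau<\infty)$.*

A predictive error thus matters through the variation of $g_k$ across the posterior. For VPR, $h_k$ has order $k^{-1}$. The standard deviation of $g_k$ has order $k^{-3/2}$ in general, and order $k^{-2}$ when $h_k$ is orthogonal to the score.

### 3.2 Posterior approximation

In this subsection $d$ is fixed, and either covariate scheme may be used.

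**Assumption 3.2.**

(i) The covariates lie in a compact metric space. The function $\ell$ is finite and concave in $\theta$. Its $\theta$-derivatives of orders $0$ to $4$ are continuous in $(\theta,x)$, and those of orders $2$ to $4$ have norm at most $M$.

(ii) We have $\hat\theta_n\to\theta_0$ and $G_n\to G$ weakly. Writing $\mathbb E_0$ for expectation under $x\sim G$ and $y\sim p(\cdot\mid x,\theta_0)$,
$$\frac1n\sum_{i\le n}\nabla^j\ell(\theta_0;z_i)\to\mathbb E_0\nabla^j\ell(\theta_0;z),\qquad j=2,3.$$

(iii) The information $I=-\mathbb E_0\nabla^2\ell(\theta_0;z)$ is positive definite. For large $n$, the map $\theta\mapsto(p(\cdot\mid x_i,\theta))_{i\le n}$ is injective.

Given (i) and (iii), condition (ii) holds almost surely for i.i.d. data from the model.

**Assumption 3.3** (canonical model). The log-likelihood has the form $\ell(\theta;z)=\theta^\top T(z)-\psi_x(\theta)+\ell_0(z)$, and $\nabla^2\psi_x(\theta)\succeq e^{-M|\theta-\theta_0|}\nabla^2\psi_x(\theta_0)$.

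The inequality is trivial for Gaussian location and linear regression. It also holds, for $M$ large enough, whenever $T$ is bounded, because then $p_\theta\ge e^{-2\sup|T|\,|\theta-\theta_0|}p_{\theta_0}$. This covers logistic, binomial and multinomial regression, and finite log-linear models. In canonical models the display in Assumption 3.2(ii) follows from $G_n\to G$, so the model may be misspecified.

Evaluate $s=\nabla\ell$ and $a=ss^\top+\nabla^2\ell$ at $\theta_0$, and let
$$\Delta=\operatorname{diag}(I)^{-1}-I^{-1}$$
be the rescaled covariance error of MF-VI. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product, define
$$a^\perp=\langle\Delta,a\rangle-s^\top I^{-1}\mathbb E_0[s\langle\Delta,a\rangle],\qquad \Gamma=\tfrac12\mathbb E_0[a^\perp a],\qquad b=-\mathbb E_0[(\nabla^2\ell)\,\Delta s].$$
The scalar $a^\perp$ is the residual of $\langle\Delta,a\rangle$ after regression on the score.

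**Theorem 3.4.** *Under Assumptions 3.2 and 3.3, for all large $n$ the output $\theta_\infty$ exists almost surely and $\Pi_\infty\ll\pi_n$. Moreover,*
$$\lim_{n\to\infty}n^2\,\mathrm{KL}[\Pi_\infty\,\|\,\pi_n]=\lim_{n\to\infty}2n^2H^2(\Pi_\infty,\pi_n)=\frac1{16}\big\|I^{-1/2}\Gamma I^{-1/2}\big\|_F^2 .$$

Since $\langle\Delta,\Gamma\rangle=\frac12\mathbb E_0(a^\perp)^2$, the limit is positive unless $a^\perp=0$ almost surely.

The fast rate comes from the optimality equation for the variational mean. Averaged over $G_k$, the two predictives give $T$ the same expectation, up to a prior term of order $k^{-2}$. Without canonical structure this cancellation can fail.

**Theorem 3.5.** *Under Assumption 3.2,*
$$\liminf_{n\to\infty}n\,\mathrm{KL}[\Pi_\infty\,\|\,\pi_n]\ \ge\ \lim_{n\to\infty}2nH^2(\Pi_\infty,\pi_n)=\tfrac12\,b^\top I^{-1}b .$$

The proof shows that, to first order, VPR samples the posterior for a prior multiplied by $e^{b^\top\theta}$. In a canonical model $\nabla^2\ell$ does not depend on $y$, so $b=0$.

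### 3.3 Scaling with dimension

Consider logistic regression, $p(1\mid x,\theta)=\sigma(x^\top\theta)$ with $\sigma(t)=1/(1+e^{-t})$. Let $\mathcal B$ be the closed unit ball centred at $\hat\theta_n$.

**Theorem 3.6.** *Use the Bayesian bootstrap. Suppose that, for some $K\ge1$,*
$$K^{-1}\mathrm{Id}\preceq\Omega\preceq K\,\mathrm{Id},\qquad\max_{i\le n}|x_i|^2\le Kd,\qquad\int xx^\top dG_n\preceq K\,\mathrm{Id},$$
$$\int\sigma'(x^\top\theta)\min\{(v^\top x)^2,1\}\,dG_n\ge K^{-1}\quad\text{for all }\theta\in\mathcal B,\ |v|=1.$$
*Then, with $C_K$ depending only on $K$,*
$$H^2(\Pi_\infty,\pi_n)\le C_K\,d^3/n^2 .$$

For such designs, VPR recovers the whole posterior in total variation whenever $d=o(n^{2/3})$. No sampling model is assumed for the observed responses.

### 3.4 Positioning in the literature

The closest result is [1, Theorem 3.5]. That paper also gives conditions for the existence of $\Pi_\infty$, building on Battiston and Cappello [2], and verifies them in the Gaussian location model. The underlying framework is due to Doob [3] and Fong, Holmes and Walker [4].

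For plug-in predictive rules, Wang and Holmes [5] bound a prior-averaged Wasserstein distance to the posterior, and Fong and Yiu [6] prove central limit theorems. These results concern different algorithms and do not identify a leading KLD error.

Several ingredients have classical counterparts. Komaki [7] splits a predictive correction into components parallel and orthogonal to the model. Hartigan [8] relates second-order shifts of estimators to changes of prior. Our moment identity is a variational analogue of the integration by parts of Diaconis and Ylvisaker [9]. Lemma 3.1 combines Lindeberg-type replacement with the density martingales used for absolute continuity in [10]. On the variational side, Katsevich and Rigollet [11] analyse Gaussian VI through its stationarity equations, and [12, 13] study the effect of mean-field covariance error on a single fit.

Skew corrections of the Laplace approximation [14, 15] also achieve total variation error of order $n^{-1}$, in some cases up to logarithms. Peiretti and Kasprzak [16] obtain $d^{3/2}/n$, up to logarithmic and model-dependent factors, for a refined correction. These methods start from the full Hessian. Theorem 3.6 gives that order for VPR, without logarithms, using only diagonal Gaussian fits.

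## 4 Results for specific models

### 4.1 Conjugate model: Gaussian location

Let $y\sim\mathcal N(\theta,B^{-1})$. Then $I=B$, $a=ss^\top-B$ and $\Gamma=B\Delta B$. Theorem 3.4 sharpens the $O(n^{-2})$ of [1] to
$$n^2\,\mathrm{KL}[\Pi_\infty\,\|\,\pi_n]\to\frac1{16}\sum_{i\ne j}\frac{B_{ij}^2}{B_{ii}B_{jj}} .$$
The KLD in this model does not depend on the data [1, Appendix A.7], so Assumption 3.2(ii) is no restriction.

### 4.2 Canonical model: logistic regression

With $p=\sigma(x^\top\theta_0)$, we have $s=(y-p)x$ and $a=(1-2p)(y-p)xx^\top$. The KLD therefore has exact order $n^{-2}$ unless $(1-2p)x^\top\Delta x$ is $G$-almost surely linear in $x$.

**Proposition 4.1.** *There are absolute constants $c,K>0$ with the following property. For every odd $d\ge3$, there is a well-specified logistic model whose i.i.d. data almost surely satisfy the conditions of Theorem 3.6 for all large $n$, and for which $\lim_n n^2H^2(\Pi_\infty,\pi_n)\ge cd^3$.*

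### 4.3 Non-canonical model: probit regression

Let $p(1\mid x,\theta)=F(x^\top\theta)$, where $F'>0$ and Assumption 3.2(i) holds. Put $\chi=\log\{F/(1-F)\}$.

**Proposition 4.2.** *Let the data be i.i.d. from this model, with $x$ uniform on $\{(1,0),(1,1)\}$ and $\theta_0=(\eta,0)$. Almost surely,*
$$\lim_{n\to\infty}2nH^2(\Pi_\infty,\pi_n)=\frac{\chi''(\eta)^2}{2F'(\eta)\chi'(\eta)^3}.$$

This vanishes for every $\eta$ exactly when $F$ is logistic up to location and scale. The probit link satisfies the assumptions, and at $\eta=1$ its limit is approximately $0.064$. Its KLD is therefore not $O(n^{-2})$.

## 5 Discussion

The $n^{-2}$ accuracy of VPR persists without conjugacy in the canonical models considered here. It can fail in otherwise regular log-concave models, where small biases in the variational mean accumulate into a change of prior.

Our results concern the ideal algorithm, with exact variational fits and an infinite horizon, as does [1, Theorem 3.5]. We assume a Gaussian prior, and the derivative bounds exclude Poisson regression. Theorem 3.5 identifies the leading Hellinger error but bounds the KLD only from below. Theorem 3.6 is proved only in Hellinger distance and for the Bayesian bootstrap.

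## A Proofs of the theoretical results

Constants $c,C>0$ may change between lines. We write $u=\theta-\hat\theta_k$, $U=V_k-\min V_k$ and $J_k=\nabla^2V_k(\hat\theta_k)$. Square brackets after a tensor denote contraction with a matrix.

Let $G_\infty$ be $G_n$ for the bootstrap, and the Dirichlet-weighted limit of $G_k$ for the Bayesian bootstrap. Under $P$, the imputed observations are i.i.d. given $(\theta,G_\infty)$. By the strong law and concavity, the criterion defining $\theta_\infty$ converges, for all $t$ simultaneously, to a constant minus $\int\mathrm{KL}[p_\theta\|p_t]\,dG_\infty$. Since $G_\infty$ charges every observed covariate, identifiability gives $\theta_\infty=\theta$ almost surely. This verifies the first hypothesis of Lemma 3.1 in all our applications.

### A.1 Proof of Lemma 3.1

Under $P$, the density of $z_{k+1}$ given $\mathcal F_k$ is $p_k$. Hence $L_k$ is a martingale with $\mathbb E_PL_{k+1}^2\le(1+c_k)\mathbb E_PL_k^2$, and it converges in $L^2$.

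Under $P^\circ=L\cdot P$ the path follows the switched scheme, and $\theta_\infty=\theta$. Thus $r^\circ=\mathbb E_P[L\mid\theta]$.

Set $r_k=\mathbb E_P[L_k\mid\theta]$. Given $(\mathcal F_k,\theta)$, the density of $z_{k+1}$ is $p_\theta$, so
$$r_{k+1}-r_k=\mathbb E_P[L_k\mathbf 1_kg_k(\theta)\mid\theta].$$
This proves (1). By conditional Cauchy–Schwarz,
$$(\sqrt{r_{k+1}}-\sqrt{r_k})^2\le(r_{k+1}-r_k)^2/r_k\le\mathbb E_P[L_k\mathbf 1_kg_k(\theta)^2\mid\theta].$$
Given $\mathcal F_k$ we have $\theta\sim\pi_k$, and $\mathbb E_{\pi_k}g_k=0$. Integration and the triangle inequality give (2).

Finally, the path laws of $Q$ and $P^\circ$ agree on $\{\tau=\infty\}$, which proves the last claim. ∎

### A.2 Exact identities

**Lemma A.1.** *Under Assumption 3.2(i), for $\rho\in\{q_k,\pi_k\}$,*
$$\mathbb E_\rho\nabla V_k=0,\qquad\mathbb E_\rho[u^\top\nabla V_k]=d,\qquad\mathbb E_\rho U\le d,\tag{3}$$
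$$(S_k)_{jj}^{-1}=\mathbb E_{q_k}\partial_j^2V_k,\qquad\mathbb E_{\pi_k}[u\nabla V_k^\top]=\mathrm{Id},\qquad\mathbb E_{\pi_k}e^{U/2}\le2^d.\tag{4}$$
*In a canonical model, also*
$$\int(\mathbb E_{q_k}\nabla\psi_x-\mathbb E_{\pi_k}\nabla\psi_x)\,dG_k=-\Omega(m_k-\mu_k)/k,\tag{5}$$
$$\int\mathrm{KL}[\tilde p_k(\cdot\mid x)\,\|\,p_k(\cdot\mid x)]\,dG_k\le2d/k.\tag{6}$$

*Proof.* The equalities for $\pi_k$ follow by integration by parts. Those for $q_k$ are its stationarity equations, combined with Gaussian integration by parts. Convexity gives $U\le u^\top\nabla V_k$. It also gives $U(\hat\theta_k+u/2)\le U(\hat\theta_k+u)/2$, whence $\int e^{-U/2}\le2^d\int e^{-U}$.

Subtracting the two versions of $\mathbb E_\rho\nabla V_k=0$ gives (5). For (6), the KLD in an exponential family is a Bregman divergence of $\psi_x$, so
$$k\int\mathrm{KL}[p_\theta\|p_{\theta'}]\,dG_k\le V_k(\theta')-V_k(\theta)-\nabla V_k(\theta)^\top(\theta'-\theta).$$
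Average over independent $\theta\sim q_k$ and $\theta'\sim\pi_k$. By (3), the right side has mean $\mathbb E_{\pi_k}U-\mathbb E_{q_k}U+d\le2d$. Joint convexity of the KLD finishes the proof. ∎

### A.3 Expansion of one resampling step

Let $s_k,a_k$ denote $s,a$ evaluated at $\hat\theta_k$. Put $\hat p=p_{\hat\theta_k}$ and
$$\beta_k=\int h_ks_k\,\hat p\,d\nu_k,\qquad\Gamma_k=\int h_ka_k\,\hat p\,d\nu_k .$$

**Lemma A.2.** *Under Assumption 3.2(i), suppose that $J_k\succeq\lambda k\,\mathrm{Id}$ with $0<\lambda\le1$. Fix $j\ge2$. If $\varepsilon=\lambda^{-3}k^{-1/2}$ is small enough, then*
$$\mathbb E_\rho e^{c|u|/\varepsilon}\le C,\qquad|\mathbb E_\rho u|\le C\varepsilon^2,\qquad\rho\in\{q_k,\pi_k\}.\tag{7}$$
*Furthermore, $\beta_k,\Gamma_k=O(\varepsilon^2)$, and:*

*(a) $h_k=s_k^\top(m_k-\mu_k)+\frac12\langle S_k-\Sigma_k,a_k\rangle+O(\varepsilon^3)$ in $L^j(\hat p\,\nu_k)$;*

*(b) $h_k=O(\varepsilon^2)$ in $L^j(p_k\nu_k)$;*

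*(c) $g_k=\beta_k^\top(\theta-\mu_k)+\frac12\{u^\top\Gamma_ku-\mathbb E_{\pi_k}u^\top\Gamma_ku\}+O(\varepsilon^5)$ in $L^j(\pi_k)$;*

*(d) $\beta_k=\int s_k(\tilde p_k-p_k)\,d\nu_k+O(\varepsilon^4)$.*

*All constants and thresholds depend only on $d,M,j$.*

*Proof.* **Concentration.** We have $\nabla^2V_k\succeq\frac12\lambda k\,\mathrm{Id}$ for $|u|\le\lambda/(2M)$. By convexity,
$$U\ge\tfrac14\lambda k\min\{|u|^2,\lambda|u|/(2M)\},\tag{8}$$
so $|u|\le C\lambda\varepsilon(1+U)$. It follows that $\mathbb E_\rho e^{c|u|/(\lambda\varepsilon)}\le C$. For $\pi_k$ this uses (4). For $q_k$ it uses Gaussianity and $\mathbb E_{q_k}|u|\le C\lambda\varepsilon$, which follows from (3). The identity $0=J_k\mathbb E_\rho u+O(k\mathbb E_\rho|u|^2)$ now completes (7).

**Likelihood ratios.** Concavity and the Hessian bound give
$$e^{u^\top s_k-M|u|^2/2}\le p_\theta/\hat p\le e^{u^\top s_k}.\tag{9}$$
Integrating the first inequality against $\hat p$ shows that the score is sub-Gaussian with variance proxy $M$. The same argument applies at every parameter and covariate. Taylor's theorem gives
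$$\big|p_\theta/\hat p-1-u^\top s_k-\tfrac12u^\top a_ku\big|\le C|u|^3(1+|s_k|+|u|)^3e^{|u||s_k|}.\tag{10}$$

Write $\tilde O(\delta)$ for a function bounded by $C\delta\exp(C|s_k|+C\varepsilon^2|s_k|^2)$. Such bounds multiply. For small $\varepsilon$, they imply $O(\delta)$ bounds in $L^j(\hat p\,\nu_k)$.

Set $R_\rho=\mathbb E_\rho[p_\theta/\hat p]$. The upper bound in (9) and Gaussianity give $R_{q_k}=\tilde O(1)$. The lower bound and Jensen's inequality give $1/R_{\pi_k}=\tilde O(1)$.

**Part (a).** On $\{|s_k|\le c/(2\varepsilon)\}$, averaging (10) and using (7) yields
$$R_\rho=1+s_k^\top\mathbb E_\rho u+\tfrac12\langle\operatorname{Cov}_\rho u,a_k\rangle+\tilde O(\varepsilon^3).$$
Hence $h_k=(R_{q_k}-R_{\pi_k})/R_{\pi_k}$ has expansion (a) there, with remainder $\tilde O(\varepsilon^3)$. On the complement, every term in (a) is $\tilde O(1)$, and $1\le C\varepsilon^3e^{|s_k|}$. The remainder is therefore $\tilde O(\varepsilon^3)$ everywhere. In particular $h_k=\tilde O(\varepsilon^2)$, which bounds $\beta_k$ and $\Gamma_k$.

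**Part (b).** Split the mixture as $p_k=p^{\rm in}+p^{\rm out}$, according to whether $|u|\le1$. By (7) and (10), $p^{\rm in}/\hat p=1+\tilde O(\varepsilon^2)$, and $p^{\rm out}$ has mass at most $Ce^{-c/\varepsilon}$. Also
$$\int|h_k|^{2j}p_k\,d\nu_k\le1+\int R_{q_k}^{2j}R_{\pi_k}^{1-2j}\,\hat p\,d\nu_k\le C.$$
Thus $p^{\rm in}$ contributes $O(\varepsilon^{2j})$ to $\int|h_k|^jp_k\,d\nu_k$. By Cauchy–Schwarz, $p^{\rm out}$ contributes $O(e^{-c/\varepsilon})$.

**Part (c).** For $|u|\le1$, (10) gives
$$g_k(\theta)=g_k(\hat\theta_k)+\beta_k^\top u+\tfrac12u^\top\Gamma_ku+O(\varepsilon^2|u|^3).$$
By Jensen's inequality, $\|g_k\|_{L^{2j}(\pi_k)}\le\|h_k\|_{L^{2j}(p_k\nu_k)}\le C$. On $\{|u|>1\}$, both $g_k$ and the polynomial therefore have $L^j(\pi_k)$ norm $O(e^{-c/\varepsilon})$. Subtracting the $\pi_k$-mean proves (c).

**Part (d).** The two integrals differ by $\int s_kh_k(p_k-\hat p)\,d\nu_k$. The contribution of $p^{\rm in}-\hat p$ is $O(\varepsilon^4)$. Since $|s_k-\nabla\ell(\theta;\cdot)|\le M|u|$, we have $\int|s_k|^2p_\theta\,d\nu_k\le C(1+|u|^2)$. By (7), (b) and Cauchy–Schwarz, the contribution of $p^{\rm out}$ is $O(e^{-c/\varepsilon})$. ∎

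### A.4 Behaviour along the Bayesian path

In Appendices A.4–A.7, Assumption 3.2 holds and $n$ is large. Set
$$\lambda=\min\{1,\lambda_{\min}(I)/2\},\qquad\tau=\inf\{k\ge n:\lambda_{\min}(J_k)<\lambda k\},\qquad\mathcal E=\{\tau<\infty\},$$
$$\xi=\sqrt n(\theta-\hat\theta_n),\qquad\bar u_k=\frac{\sqrt n}{k}\xi-\frac1kI^{-1}\sum_{i=n+1}^k\nabla\ell(\theta;z_i),\qquad v_*=\tfrac12I^{-1}\mathbb E_0\nabla^3\ell[\Delta].$$

**Lemma A.3.** *We have $P(\mathcal E)\le Ce^{-cn}$, and $\xi\to\mathcal N(0,I^{-1})$ in law and in all moments. Along any sequence $k\ge n$ with $k/n$ bounded, in $P$-probability,*
$$\sqrt k(u-\bar u_k)\to0,\quad k\Sigma_k\to I^{-1},\quad k(S_k-\Sigma_k)\to\Delta,\quad k(m_k-\mu_k)\to v_*,\quad k\beta_k\to b.$$
*If $b=0$, then also $k\Gamma_k\to\Gamma$.*

*Proof.* Assumption 3.2 gives $J_n/n\to I$. The claim about $\xi$ follows from Taylor expansion and dominated convergence, using (8). By (4) and (8), $\pi_n(|\theta-\theta_0|>\delta)$ is exponentially small in $n$ for each $\delta>0$.

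Moments of $(\nabla\ell,\nabla^2\ell,\nabla^3\ell)$ under $p(\cdot\mid x,\theta)$ are continuous in $(x,\theta)$, by Scheffé's lemma and sub-Gaussianity. In particular, so is the information $I_x(\theta)$ at covariate $x$. Fix $\delta>0$. Outside an event of probability $C_\delta e^{-c_\delta n}$, the following hold:

- $|\theta-\theta_0|\le\delta$.
- $\|\int I_x(\theta_0)\,d(G_\infty-G_n)\|\le\delta$. For the Bayesian bootstrap this is Azuma's inequality, since $\int f\,dG_k$ is a martingale with increments at most $2\|f\|_\infty/(k+1)$.
- For every $k\ge n$, the sums over $n<i\le k$ of $\nabla\ell(\theta;z_i)$ and of $\nabla^2\ell(\theta;z_i)+\int I_x(\theta)\,dG_\infty$ have norm at most $\delta k$. This follows from conditional Chernoff bounds and a union bound over $k$.

When these hold and $n$ is large, $\sup_k|\nabla V_k(\theta)|/k$ and $\sup_k\|\nabla^2V_k(\theta)/k-I\|$ are bounded by a quantity that vanishes with $\delta$. By convexity and the third-derivative bound, so are $\sup_k|\hat\theta_k-\theta|$ and $\sup_k\|J_k/k-I\|$. This bounds $P(\mathcal E)$, and gives $\hat\theta_k\to\theta_0$ and $J_k/k\to I$ in probability. The same argument gives $G_k\to G$ and $\nabla^3V_k(\hat\theta_k)/k\to-\mathbb E_0\nabla^3\ell$.

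Expand both gradients in $\nabla V_k(\theta)=\nabla V_n(\theta)-\sum_{n<i\le k}\nabla\ell(\theta;z_i)$ about their zeros. By (7),
$$J_ku=J_n(\theta-\hat\theta_n)-\sum_{n<i\le k}\nabla\ell(\theta;z_i)+O_P(1),$$
which gives the first limit. Taylor expansion in (4) gives $k\Sigma_k\to I^{-1}$ and $kS_k\to\operatorname{diag}(I)^{-1}$. By (3) and (7),
$$0=J_k\mathbb E_\rho u+\tfrac12\nabla^3V_k(\hat\theta_k)[\operatorname{Cov}_\rho u]+O(k^{-1/2}).$$
Subtracting the two versions gives $k(m_k-\mu_k)\to v_*$.

Put $h_*=v_*^\top s+\frac12\langle\Delta,a\rangle$. Lemma A.2(a) shows that $k\beta_k\to\mathbb E_0[h_*s]$ and $k\Gamma_k\to\mathbb E_0[h_*a]$. Differentiating $\int p_\theta\,d\nu=1$ three times, as (9) permits, gives
$$\mathbb E_0\nabla^3\ell[\Delta]+\mathbb E_0[s\langle\Delta,a\rangle]+2\mathbb E_0[(\nabla^2\ell)\Delta s]=0.$$
Thus $\mathbb E_0[h_*s]=b$. If $b=0$, then $h_*$ is orthogonal to $s$ and so equals $a^\perp/2$. ∎

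### A.5 Expansion of the density

**Lemma A.4.** *In $L^2(\pi_n)$, we have $\sqrt n(r^\circ-1)-b^\top\xi\to0$. In a canonical model,*
$$n(r^\circ-1)-\tfrac14\{\xi^\top\Gamma\xi-\operatorname{tr}(\Gamma I^{-1})\}\to0\quad\text{in }L^2(\pi_n).$$

*Proof.* Norms below are taken under $P$. By Lemma A.2(b), Lemma 3.1 applies with $c_k=Ck^{-2}$. Since $\int h_kp_k\,d\nu_k=0$, we also have $\int(1+\mathbf 1_kh_k)^8p_k\,d\nu_k\le1+Ck^{-2}$. Therefore $\|L_k\|_8\le C$ and $\|L_k-1\|_2^2\le C/n$. Interpolation and Hölder's inequality give
$$\sup_k\|L_k-1\|_4\to0,\qquad Q(\mathcal E)+\mathbb E_P[L^2;\mathcal E]\le Ce^{-cn}.\tag{11}$$

**Reduction.** Suppose that $\|\mathbf 1_kg_k(\theta)\|_4\le Ck^{-\alpha}$ for some $\alpha>1$. By (11), replacing $L_k$ with $1$ in (1) costs $o(n^{1-\alpha})$ in $L^2$. The terms with $k>tn$ contribute at most $C(tn)^{1-\alpha}$, and $t$ may be taken arbitrarily large. It therefore suffices to find $\mathbb E_P[\mathbf 1_kg_k(\theta)\mid\theta]$ up to $o(k^{-\alpha})$ in $L^2$, along every sequence with $k/n$ bounded.

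**General case.** Lemma A.2(c) allows $\alpha=3/2$. With Lemma A.3, it gives
$$\mathbf 1_kg_k(\theta)=k^{-1}b^\top\bar u_k+o_P(k^{-3/2}).$$
The remainder is $O(k^{-3/2})$ in $L^4$, hence $o(k^{-3/2})$ in $L^2$. The first claim follows from $\mathbb E_P[\bar u_k\mid\theta]=\sqrt n\,\xi/k$ and $\sum_{k\ge n}k^{-2}\sim n^{-1}$.

**Canonical case: the linear term.** Let $\zeta_k(t)=\int\psi_x(t)\,d(\bar G_k-G_k)$. Lemma A.2(d), (5) and (7) give, for $k<\tau$,
$$\beta_k=\mathbb E_{q_k}\nabla\zeta_k-\mathbb E_{\pi_k}\nabla\zeta_k+O(k^{-2}).$$
For the Bayesian bootstrap, $\zeta_k=0$.

For the bootstrap, let $\eta_k$ be the supremum of $\|\nabla^3\zeta_k\|+\|\nabla^4\zeta_k\|$ over the unit ball about $\hat\theta_k$. It is bounded. It also tends to zero in probability, because $G_n,G_k\to G$, $\hat\theta_k\to\theta_0$, and the derivatives are jointly continuous. Expanding at $\hat\theta_k$ and then moving the base point to $\theta$ yields
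$$\beta_k=\nabla^2\zeta_k(\theta)(m_k-\mu_k)+\tfrac12\nabla^3\zeta_k(\theta)[S_k-\Sigma_k]+O\Big(\frac{\eta_k}{k^{3/2}}+\frac{\eta_k|u|+|u|^2}{k}+\frac1{k^2}\Big).$$
Given $\theta$, both $k\nabla^2\zeta_k(\theta)$ and $k\nabla^3\zeta_k(\theta)$ are sums of $k-n$ independent, bounded, centred terms.

For both schemes, then, $\|\mathbf 1_k\beta_k\|_8\le Ck^{-3/2}$, so Lemma A.2(c) allows $\alpha=2$. When $k/n$ is bounded, $\beta_k=\bar\beta_k+o_P(k^{-3/2})$, where
$$\bar\beta_k=k^{-1}\{\nabla^2\zeta_k(\theta)v_*+\tfrac12\nabla^3\zeta_k(\theta)[\Delta]\}.$$

**Canonical case: summation.** As in the general case, we obtain in $L^2$
$$\mathbf 1_kg_k(\theta)=\bar\beta_k^\top\bar u_k+\frac1{2k}\Big\{\bar u_k^\top\Gamma\bar u_k-\frac1k\operatorname{tr}(\Gamma I^{-1})\Big\}+o(k^{-2}).$$
Given $\theta$ and all the covariates, $\bar u_k$ has mean $\sqrt n\,\xi/k$. Since $\mathbb E_P[\bar\beta_k\mid\theta]=0$, the first term has mean zero given $\theta$.

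The scores are martingale differences, and each imputed covariate has marginal law $G_n$. Hence
$$\mathbb E_P[\bar u_k\bar u_k^\top\mid\theta]=\frac n{k^2}\xi\xi^\top+\frac{k-n}{k^2}I^{-1}\Big(\int I_x(\theta)\,dG_n\Big)I^{-1}.$$
The integral is bounded and tends to $I$ in probability. Consequently
$$\mathbb E_P[\mathbf 1_kg_k(\theta)\mid\theta]=\frac n{2k^3}\{\xi^\top\Gamma\xi-\operatorname{tr}(\Gamma I^{-1})\}+o(k^{-2}).$$
Finally, $\sum_{k\ge n}n/(2k^3)\sim1/(4n)$. ∎

### A.6 Proof of Theorem 3.5

Write either conclusion of Lemma A.4 as $(r^\circ-1)/\delta_n-Y_n\to0$ in $L^2(\pi_n)$, with $\delta_n=n^{-1/2}$ or $n^{-1}$. By Lemma A.3, $Y_n$ converges in law and in all moments to some $Y$. In the two cases,
$$\mathbb EY^2=b^\top I^{-1}b\qquad\text{and}\qquad\mathbb EY^2=\tfrac18\|I^{-1/2}\Gamma I^{-1/2}\|_F^2 .$$
Since $\sqrt{r^\circ}-1=(r^\circ-1)/(\sqrt{r^\circ}+1)$, we obtain $2H^2(\Pi^\circ,\pi_n)/\delta_n^2\to\frac12\mathbb EY^2$. Lemma 3.1 and (11) transfer this limit to $\Pi_\infty$.

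If $\Pi_\infty$ is not absolutely continuous with respect to $\pi_n$, the KLD is infinite. Otherwise let $r$ be its density and put $\varphi(t)=t\log t-t+1$. The KLD is then $\mathbb E_{\pi_n}\varphi(r)$. Since $\|r-r^\circ\|_1\le2Q(\mathcal E)$,
$$\varphi(r)/\delta_n^2-Y_n^2/2\to0\quad\text{in probability}.\tag{12}$$
Fatou's lemma gives the lower bound. ∎

### A.7 Proof of Theorem 3.4

The Hellinger limit was obtained in Appendix A.6. In view of (12), it remains to prove that $Q$ is absolutely continuous with respect to the path law of $P$, and that $n^2\varphi(r)$ is uniformly integrable. This requires control of the paths in $\mathcal E$.

**The covariates.** Label the original covariates by their indices. Let $w_{ik}$ be the proportion of the first $k$ covariates that carry label $i$. We claim that there are $k_0\ge n$ and $\gamma\in(0,1]$, depending only on the covariates, such that
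$$\bar G_k\le2G_k\ \text{ and }\ G_k\ge\gamma G_n\quad\text{for }k\ge k_0,\qquad\|k_0\|_2+\|\log\gamma\|_2\le n^C.$$

For the Bayesian bootstrap, take $k_0=n$ and $\gamma=\inf_{i,k}nw_{ik}$. Each $w_{ik}$ is a martingale with a $\mathrm{Beta}(1,n-1)$ limit. Apply Doob's $L^2$ inequality to $-\log w_{ik}$ and sum over $i$.

For the bootstrap, take $\gamma=1/2$, and let $k_0$ be the time from which all $w_{ik}$ stay at least $1/(2n)$. Binomial Chernoff bounds give $P(k_0>t)\le\sum_{k\ge t}ne^{-ck/n}$ for integers $t\ge4n$. This proves the claim.

**Total predictive error.** Let $\kappa_k=\int\tilde p_k\log(\tilde p_k/p_k)\,d\nu_k$ and $Z=\sup_{k\ge n}|\hat\theta_k-\theta_0|$. Since $\bar G_k\le(k/n)G_k$, (6) gives $\kappa_k\le2d/n$ for every $k$. For $k\ge k_0$ it gives $\kappa_k\le4d/k$.

For $k\ge k_0$, Assumption 3.3 also gives $J_k\succeq\lambda_*k\,\mathrm{Id}$, where $\lambda_*=c\gamma e^{-MZ}\le1$. Once $k\ge C\lambda_*^{-12}$ as well, Lemma A.2(b) yields
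$$\kappa_k\le\int h_k^2p_k\,d\nu_k\le C\lambda_*^{-12}k^{-2}.$$
Summing over these three ranges,
$$\sum_{k\ge n}\kappa_k\le W_1+W_2,\qquad W_1=CZ,\quad W_2=C(k_0+|\log\gamma|).\tag{13}$$

By (3) and $U\ge\frac12u^\top\Omega u$, we have $|\hat\theta_k-\mu_k|\le C$. The sequence $\mu_k=\mathbb E_P[\theta\mid\mathcal F_k]$ is a martingale. Doob's inequality and (7) at $k=n$ therefore give
$$\mathbb E_Pe^{4W_1}\le C\,\mathbb E_{\pi_n}e^{C|\theta-\theta_0|}\le C.\tag{14}$$

**Entropy of the exceptional paths.** Let $\Lambda_N=dQ/dP$ on $\mathcal F_N$. Put $\mathcal E_N=\{\tau\le N\}$ and $D_N=\mathbb E_P[\varphi(\Lambda_N);\mathcal E_N]$, which is finite because the $\kappa_k$ are bounded. The chain rule gives
$$\mathbb E_Q[\log\Lambda_N;\mathcal E_N]=\mathbb E_P[L\log L;\mathcal E_N]+\sum_{k=n}^{N-1}\mathbb E_Q[\kappa_k;\tau\le k].$$
By (13),
$$D_N\le P(\mathcal E)+\mathbb E_P[L^2;\mathcal E]+\mathbb E_P[\Lambda_N(W_1+W_2);\mathcal E_N].$$
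The covariates have the same law under $\Lambda_N\cdot P$ as under $P$, so the $W_2$ term is at most $n^CQ(\mathcal E)^{1/2}$. Young's inequality, $2\Lambda_NW_1\le\varphi(\Lambda_N)+e^{2W_1}$, and (14) bound the $W_1$ term by $D_N/2+CP(\mathcal E)^{1/2}$. With (11), we conclude that $\sup_ND_N\le Ce^{-cn}$.

Off $\mathcal E_N$ we have $\Lambda_N=L_N$, which is bounded in $L^2$. Hence $(\Lambda_N)$ is uniformly integrable. Its limit $\Lambda$ is the density of $Q$, equals $L$ off $\mathcal E$, and by Fatou's lemma satisfies
$$\mathbb E_P[\varphi(\Lambda);\mathcal E]\le Ce^{-cn}.\tag{15}$$
In particular, $\theta_\infty$ exists $Q$-almost surely, and $r=\mathbb E_P[\Lambda\mid\theta]$.

**Conclusion.** The function $\Psi(t)=|t|\log(1+|t|)$ is convex, and is comparable to $\varphi(1+t)$ for $t\ge-1$. It satisfies $\Psi(t)\le t^2$ and $\Psi(t+t')\le2\Psi(t)+2\Psi(t')$. Splitting $\Lambda-1$ over $\mathcal E^c$ and $\mathcal E$, and using Jensen's inequality, gives
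$$\varphi(r)\le C\big(\mathbb E_P[(L-1)\mathbf 1_{\mathcal E^c}\mid\theta]\big)^2+C\,\mathbb E_P[\varphi(\Lambda)\mathbf 1_{\mathcal E}\mid\theta].$$
After multiplication by $n^2$, the first term is uniformly integrable by Lemma A.4 and (11). The second tends to zero in $L^1$ by (15). Now (12) gives $n^2\mathbb E_{\pi_n}\varphi(r)\to\frac12\mathbb EY^2$. ∎

### A.8 Proof of Theorem 3.6

Constants here depend only on $K$. Since $H^2\le2$, we may assume that $d^3/n^2$ is below a small constant. We use three standard results.

- For $\pi\propto e^{-V}$ with $\nabla^2V\succ0$, $\operatorname{Var}_\pi f\le\mathbb E_\pi[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ [17].
- A centred real log-concave variable satisfies $\|X\|_j\le Cj\|X\|_2$ for $j\ge2$ [18].
- Let $Y_k$ be a symmetric $d\times d$ matrix martingale started at zero, with increments of norm at most $R$. The probability that, at some time, $\lambda_{\max}(Y_k)\ge t$ while the predictable quadratic variation has norm at most $v$ is at most $d\exp\{-t^2/(2v+2Rt/3)\}$ [19].

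**Stopping times.** Let $\tau_1$ be the first $k$ at which one of the following fails:
$$\int xx^\top dG_k\preceq2K\,\mathrm{Id},\qquad\int\sigma'(x^\top\theta)xx^\top dG_k\succeq\frac{\mathrm{Id}}{2K}\quad\text{for all }\theta\in\mathcal B.\tag{16}$$
The martingale $\int xx^\top d(G_k-G_n)$ has increments of norm at most $Kd/n$. Until the first condition fails, its predictable quadratic variation has norm at most $2K^2d/n$. That condition therefore fails with probability at most $de^{-cn/d}$.

For the second condition, $\sigma'(x^\top\theta)\min\{(v^\top x)^2,1\}$ is bounded by $1/4$ and is $C\sqrt d$-Lipschitz in $(\theta,v)$. Apply the maximal Azuma inequality, with deviation $1/(4K)$, on a net of mesh $c/\sqrt d$ and size $(Cd)^d$. Since $d\le n^{2/3}$,
$$Q(\tau_1<\infty)\le de^{-cn/d}+(Cd)^de^{-cn}\le Cn^{-2}.\tag{17}$$

Let $\tau_2=\inf\{k:|\hat\theta_k-\hat\theta_n|>1/2\}$ and $\tau=\min(\tau_1,\tau_2)$. In the next three steps, $k<\tau$.

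**Variances.** Outside $\mathcal B$ we have $U\ge k/(16K)$. By (3), (4) and Jensen's inequality,
$$q_k(\mathcal B)\ge\tfrac12,\qquad\pi_k(\mathcal B^c)\le e^{-ck},\qquad m_k,\mu_k\in\mathcal B.$$
Thus (4) gives $S_k\preceq(4K/k)\mathrm{Id}$. The function $\omega=\|(\nabla^2V_k)^{-1}\|$ is at most $2K/k$ on $\mathcal B$ and at most $K$ everywhere, so $\|\omega\|_{L^2(\pi_k)}\le C/k$. For every observed $x$, the variance of $x^\top\theta$ is therefore at most $Cd/k$ under both $q_k$ and $\pi_k$.

**Predictive error.** Write $p(x)=p_k(1\mid x)$ and
$$\delta(x)=\tilde p_k(1\mid x)-p(x),\qquad\delta_0(x)=\sigma(x^\top m_k)-\sigma(x^\top\mu_k),\qquad w=m_k-\mu_k .$$
Taylor expansion about the two means gives $|\delta-\delta_0|\le Cd/k$. Identity (5) reads $\int x\delta\,dG_k=-\Omega w/k$, so $\int\delta\,x^\top w\,dG_k\le0$. Using (16) and $0\le\sigma'\le1/4$,
$$\max\Big\{\frac{|w|^2}{2K},\ 4\int\delta_0^2\,dG_k\Big\}\le\int\delta_0\,x^\top w\,dG_k\le\frac{Cd}{k}|w|.$$
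Hence
$$|w|\le Cd/k,\qquad\int\delta^2\,dG_k\le Cd^2/k^2.\tag{18}$$

**Variation of $g_k$.** Summing over $y\in\{0,1\}$ gives
$$g_k(\theta)=\int\delta(x)\frac{\sigma(x^\top\theta)-p(x)}{p(x)(1-p(x))}\,dG_k .$$
Therefore
$$\nabla g_k=\int x\,\delta(x)R(x,\theta)\,dG_k-\frac{\Omega w}{k},\qquad R(x,\theta)=\frac{\sigma'(x^\top\theta)}{p(x)(1-p(x))}-1 .$$
Put $X=x^\top(\theta-\mu_k)$. The logarithms of $\sigma$, $1-\sigma$ and $\sigma'$ are $1$-Lipschitz, so
$$(\mathbb E_{\pi_k}e^{-|X|})^2\le\frac{p(x)(1-p(x))}{\sigma'(x^\top\mu_k)}\le(\mathbb E_{\pi_k}e^{|X|})^2,\qquad e^{-|X|}\le\frac{\sigma'(x^\top\theta)}{\sigma'(x^\top\mu_k)}\le e^{|X|}.\tag{19}$$
Under $\pi_k$, $X$ is centred and log-concave, with small variance at most $Cd/k$. Expanding the exponentials and using [18] gives $\|R(x,\cdot)\|_{L^4(\pi_k)}\le C\sqrt{d/k}$.

By (16), $|\int x\delta R\,dG_k|^2\le2K\int\delta^2R^2\,dG_k$. Combining [17], Cauchy–Schwarz and (18),
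$$\operatorname{Var}_{\pi_k}g_k\le C\int\delta^2\,\mathbb E_{\pi_k}[\omega R^2]\,dG_k+\frac{C|w|^2}{k^3}\le\frac{Cd^3}{k^4}.$$

Since $\mu_k\in\mathcal B$, (19) bounds $p(1-p)$ below by a deterministic positive number that does not depend on $k$. By (18), $\int h_k^2p_k\,d\nu_k=\int\delta^2/\{p(1-p)\}\,dG_k$ then has a summable deterministic bound. Lemma 3.1 applies and gives
$$H(\Pi^\circ,\pi_n)\le Cd^{3/2}/n.\tag{20}$$

**Removing the stopping time.** Let $\mathcal B'$ be the ball of radius $1/4$ about $\hat\theta_n$. Suppose that $k=\tau_2<\tau_1$ and $\theta\in\mathcal B'$. The segment from $\theta$ to $\hat\theta_k$ begins with a piece of length $1/4$ inside $\mathcal B$, so (16) gives $U(\theta)\ge k/(64K)$. By (4), $\pi_k(\mathcal B')\le1/2$.

On $\{\tau<\infty\}$ we have $L=L_\tau$, so under $P^\circ$ the law of $\theta$ given $\mathcal F_\tau$ is $\pi_\tau$. Using $r^\circ\le2+2(\sqrt{r^\circ}-1)^2$,
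$$Q(\tau_2<\tau_1)\le2\Pi^\circ(\mathcal B'^c)\le4\pi_n(\mathcal B'^c)+4H^2(\Pi^\circ,\pi_n).$$
By (4) and (16), $\pi_n(\mathcal B'^c)\le e^{-cn}$. With (17) and (20), this gives $Q(\tau<\infty)\le Cd^3/n^2$. The last claim of Lemma 3.1 and the triangle inequality complete the proof. ∎

### A.9 Proof of Proposition 4.1

Write $d=2l+1$, and take $\Omega=\mathrm{Id}$ and $\theta_0=e_1$. Let $x=(t,w_1,w_1',\dots,w_l,w_l')$, where $t,w_1,\dots,w_l$ are independent uniform signs. If $t=1$, set $w_j'=w_j$. If $t=-1$, draw the $w_j'$ as fresh independent signs.

Then $|x|^2=d$, the eigenvalues of $\mathbb Exx^\top$ lie in $[1/2,3/2]$, and $\mathbb E(v^\top x)^4\le C$ for unit $v$. The Paley–Zygmund and Chebyshev inequalities give
$$\Pr\{(v^\top x)^2\ge1/4,\ |x^\top\theta|\le C\}\ge c\qquad\text{for }|v|=1,\ |\theta|\le3.$$
Almost surely, $G_n\to G$ in total variation and $\hat\theta_n\to e_1$. The conditions of Theorem 3.6 thus eventually hold with an absolute $K$.

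With $\iota=\sigma'(1)$, we have $I=\iota\,\mathbb Exx^\top$. Inverting its $2\times2$ blocks gives
$$x^\top\Delta x=\frac1{3\iota}\sum_{j\le l}(4w_jw_j'-2),\qquad\mathbb E[x^\top\Delta x\mid t]=\frac{2lt}{3\iota}.$$
The residual $y-p$ is orthogonal to $s$, because $\mathbb Ex=0$. Since $1-2p=-t\tanh(1/2)$,
$$\mathbb E_0[a^\perp(y-p)]=\mathbb E_0[\langle\Delta,a\rangle(y-p)]=-\tfrac23\,l\tanh(1/2).$$
Hence $2\langle\Delta,\Gamma\rangle=\mathbb E_0(a^\perp)^2\ge cd^2$. As $\|\Delta\|_F\le C\sqrt d$, we get $\|\Gamma\|_F^2\ge cd^3$. Theorem 3.4 gives the claim. ∎

### A.10 Proof of Proposition 4.2

The first two derivatives of the log-likelihood in the linear predictor are $(y-F)\chi'$ and $(y-F)\chi''-F'\chi'$. The linear predictor equals $\eta$ at both design points. With $\iota=F'\chi'$ and all functions evaluated at $\eta$,
$$I=\iota\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},\qquad b=-F'\chi''\,\mathbb E[(x^\top\Delta x)x].$$
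The quantity $x^\top\Delta x$ equals $-1/\iota$ at $(1,0)$ and $1/\iota$ at $(1,1)$. Thus $b=(0,-\chi''/(2\chi'))$. Since $(I^{-1})_{22}=4/\iota$, Theorem 3.5 gives the formula.

It remains to check Assumption 3.2(i) for the probit link $\Phi$. Up to a constant, $\log\Phi(\eta)+\eta^2/2$ is the cumulant generating function of a half-normal variable. Its exponential tilts are Gaussians truncated to a half-line, so they are log-concave with variance at most $1$. By [18], their cumulants of orders $2$ to $4$ are bounded. Hence $\log\Phi$ is concave, with bounded derivatives of those orders, and the same holds for $\log(1-\Phi)$ by symmetry. ∎
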